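# Approximation Limits for Constrained Markov Decision Processes with Convex Quadratic Modulation Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained MDP whose actions continuously modulate the transition probabilities can be solved exactly by replacing its rewards with their concave envelopes. We determine how much of the optimal return can be recovered in polynomial time when the rewards are positive semidefinite quadratic forms in the modulation. Suppose that there are $T$ decisions, that each constraint bounds a probability in one period and may be exceeded by $\eta$, and that $H=T/\eta$ is large. When the action sets are $L_\infty$ balls not cut by the non-negativity constraints, the best approximation factor is $\Theta(\sqrt{H/\ln H})$. When they are given as affine images of cubes, it is $\frac12\ln H\pm O(\ln\ln H)$. In both cases we prove NP-hardness and give a matching randomized algorithm that is polynomial in the input size and $1/\eta$. Without constraints, the same results hold with $H=T$.

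## 1 Introduction

A loan servicer can intervene to change the probabilities with which a loan moves between levels of delinquency. It wants a high return over several periods while keeping the probability of default below a limit. Marecki, Petrik, and Subramanian [11] model this task as a constrained Markov decision process (CMDP) in which an action is a vector of transition probabilities. They solve it by convex optimization for concave rewards and reduce other rewards to this case through concave envelopes. They test the reduction on a convex quadratic reward over an $L_\infty$ ball, and leave open how well envelopes can be made to scale for classes of convex rewards.

We answer this question for convex quadratic forms. One might expect to lose only a constant factor, because such a form can be maximized over a cube within $\pi/2$ [12]. However, an action also determines the next state. A rounding error that raises the probability of default uses up the constraint and forfeits future rewards. Over $T$ periods with total tolerance $\eta$, only an error of about $1/H=\eta/T$ per period is affordable.

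For all sufficiently large $H$, the price of this accuracy is as follows.

| Action sets | NP-hard factor | Achievable factor |
|---|---|---|
| $L_\infty$ balls not cut by non-negativity | $c\sqrt{H/\ln H}$ | $C\sqrt{H/\ln H}$ |
| Independent levers (affine images of cubes) | $\frac12\ln H-C\ln\ln H$ | $\frac12\ln H+C\ln\ln H$ |

Here $c,C>0$ are absolute constants. The lower bounds need only one constraint, or none when $H=T$. The achievable factors do not depend on the number of states or constraints. A ball in the first row is a cube intersected with one hyperplane, which makes the probabilities sum to one. That single equation changes the loss from logarithmic to polynomial.

The closest hardness result is that of Briët, Regev, and Saket [6], who built on [10] to show that $\pi/2$ is optimal over a cube. We use their subspace and decoding argument. Our test differs because we must control rare events, for which a solution concentrated on a small part of the instance is no longer harmless. Related static problems include quadratic programming with a ratio objective, which has an $O(\log^2 n)$ approximation in the positive semidefinite case [4], and sparse PCA [7]. Those papers rule out constant factors, for general ratio objectives and for sparse PCA, under assumptions stronger than $\mathrm P\ne\mathrm{NP}$, and their bounds do not match. Our algorithms borrow mean-preserving thresholds from [13], an entrywise norm constraint from [9], and Rietz's Gaussian projection argument as used in [1]. We know of no earlier approximation thresholds in terms of the horizon or the constraint tolerance for this model.

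Section 2 defines the model, and Section 3 proves both lower bounds. Section 4 reduces the algorithmic problem to one approximate Bellman backup. Sections 5 and 6 construct that backup for levers and for balls.

## 2 Framework

In this section, we define the CMDPs and the notion of approximation. We write $\Delta$ for a probability simplex and $\mathbf 1$ for a vector of ones. The notation $a\gtrsim b$ means $a\ge cb$ for an absolute constant $c>0$. A standard normal variable is denoted by $g_0$ and its density by $\varphi$. We put $\psi(h)=\mathbf E(g_0-h)^+$, so that $\psi(h)\le\varphi(h)$ for $h\ge0$.

There are finite state sets $\mathcal S_1,\dots,\mathcal S_{T+1}$ and an initial distribution on $\mathcal S_1$. A state $s\in\mathcal S_t$ with $t\le T$ has a base distribution $b(s)$ on $\mathcal S_{t+1}$ and a set $\mathcal A(s)\subseteq\Delta$ of modulated distributions. Choosing $a\in\mathcal A(s)$ earns
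$$r(s,a)=(a-b(s))^{\mathsf T}R_s\,(a-b(s)),\qquad R_s\succeq0.$$

A randomized Markov policy $\pi$ has expected total reward $\rho(\pi)$. The quality constraints are $d_\pi(\mathcal Q_i)\le q_i$ for $i=1,\dots,m$. Here $\mathcal Q_i$ is a set of states from one period, $d_\pi(\mathcal Q_i)$ is the probability of visiting it, and $q_i\in[0,1]$. All data are rational and explicitly listed. We assume that the constraints are feasible and denote the optimal return by $\rho^\star$.

We consider two kinds of action sets.

**Assumption 1** (Balls). $\mathcal A(s)=\{a\in\Delta:\|a-b(s)\|_\infty\le\epsilon_s\}$, where $0\le\epsilon_s\le\min_j b_j(s)$.

**Assumption 2** (Independent levers). $\mathcal A(s)=\{b(s)+B_sx:x\in[-1,1]^{n_s}\}\subseteq\Delta$ for a given matrix $B_s$.

The first is the action set of the application in [11], with a radius that may depend on the state and is small enough to make non-negativity automatic. The second describes interventions whose intensities are set separately.

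**Definition 2.1.** For rational $\eta\in(0,1]$, a policy $\pi$ is a *$(C,\eta)$-approximation* if
$$\rho(\pi)\ge\rho^\star/C\quad\text{and}\quad d_\pi(\mathcal Q_i)\le q_i+\eta\ \text{ for all } i.$$

Throughout, $H=T/\eta$ exceeds a sufficiently large absolute constant. Algorithms output finitely supported policies, whose returns can be evaluated in polynomial time. As is customary, we treat solutions of semidefinite programs and samples of continuous random variables as exact.

## 3 Lower Bounds for Loan Delinquency Management

In this section, we construct hard loan management problems. Each state is either *current* or *in default*. A loan starts current, and a loan in default stays in default and earns nothing.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for every fixed $T$ and $\eta$ with $H$ sufficiently large, it is NP-hard to compute:*

1. *a $(c\sqrt{H/\ln H},\,\eta)$-approximation under Assumption 1;*
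2. *a $(\frac12\ln H-C\ln\ln H,\,\eta)$-approximation under Assumption 2.*

*One constraint, on the final probability of default, suffices. When $\eta=1$, no constraint is needed.*

The proof starts from smooth label cover. An instance consists of a regular graph $(V,E)$ and, for each edge $e$ and endpoint $v$, a map $f_{ev}:[n]\to[n']$. A labeling $A:V\to[n]$ satisfies $e=vw$ if $f_{ev}(A(v))=f_{ew}(A(w))$.

**Theorem 3.2** ([10], as stated in [6, Theorem 2.1]). *For all $\zeta,\gamma>0$ there are constants $n,n'$, and a constant $J$ depending only on $\zeta$, for which it is NP-hard to distinguish the following cases.*

- *YES: some labeling satisfies all edges.*
- *NO: every labeling satisfies less than a $\zeta$ fraction of the edges.*

*The instances have three further properties. Each preimage $f_{ev}^{-1}(j)$ has at most $J$ elements. For each $v$ and $i\ne i'$, at most a $\gamma$ fraction of the edges at $v$ have $f_{ev}(i)=f_{ev}(i')$. A vertex set of density $\theta$ spans at least a $\theta^2/2$ fraction of the edges.*

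Let $Y$ be the space of families $y=(y_v)_{v\in V}$, with $y_v\in\mathbb R^n$, such that
$$\sum_{i\in f_{ev}^{-1}(j)}y_v(i)=\sum_{i\in f_{ew}^{-1}(j)}y_w(i)\qquad\text{for all } e=vw\text{ and } j.\tag{3.1}$$
Give it the norm $\|y\|^2=|V|^{-1}\sum_v\|y_v\|_2^2$, and let $Y_1$ be its unit ball. The next lemma is the decoding argument of [6, Section 3.3].

**Lemma 3.3.** *For every $\tau\in(0,1)$, one can choose $\zeta$ and $\gamma$ so that, in a NO instance, each $y\in Y_1$ has $\|y_v\|_\infty\ge\tau$ for at most a $\tau$ fraction of the vertices.*

*Proof.* Set $\zeta=\tau^8/1024$ and suppose that $y$ violates the claim. By Markov's inequality,
$$V_0=\{v:\|y_v\|_\infty\ge\tau,\ \|y_v\|_2^2\le2/\tau\}$$
has density at least $\tau/2$. It therefore spans at least a $\tau^2/8$ fraction of the edges. For $v\in V_0$, the list $L_v=\{i:|y_v(i)|\ge\tau/(4J)\}$ has at most $32J^2/\tau^3$ elements. For small enough $\gamma$, at least a $\tau^2/16$ fraction of all edges thus lie in $V_0$ and have both maps injective on their lists.

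Consider such an edge $vw$. A preimage containing an entry of $y_v$ of magnitude at least $\tau$ has a sum of magnitude at least $3\tau/4$. By (3.1), so does the corresponding preimage at $w$. That preimage has at most one element of $L_w$, so it contains an entry of magnitude at least $\tau/2$.

Label each $v\in V_0$ uniformly among its at most $8/\tau^3$ entries of magnitude at least $\tau/2$. The expected fraction of satisfied edges is at least $(\tau^2/16)(\tau^3/8)^2=\zeta$, a contradiction. □

We next turn each $y$ into a random variable. A satisfying labeling gives nearly the normalized indicator of a rare event, while a NO instance gives tails no heavier than Gaussian, up to a small error. The obstacle is that $y$ may concentrate on a few vertices. We therefore add up the contributions of many sampled vertices and choose the sample size from widely separated scales. A fixed $y$ can exploit only a few of those scales.

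**Lemma 3.4.** *Fix an integer $K\ge2$ and $\nu>0$. For suitable $\zeta,\gamma$, one can construct in polynomial time a uniform probability space $\Omega$, of size divisible by $K^2$, and rational linear maps $y\mapsto G^k_y\in\mathbb R^\Omega$ for $k=2,\dots,K$, with the following properties.*

1. *$\mathbf E\,G^k_y=0$ and $\mathbf E(G^k_y)^2\le\|y\|^2$.*
2. *In a YES instance, there are $y\in Y_1$ and $x^2,\dots,x^K\in[0,1]^\Omega$ with*
$$\mathbf E\,x^k=k^{-2},\qquad \mathbf E[x^kG^k_y]=k^{-1}-k^{-3}.$$
3. *In a NO instance, for all $k$, $y\in Y_1$, $x\in[0,1]^\Omega$, and $h\ge0$,*
$$\mathbf E[xG^k_y]\le\psi(h)+h\,\mathbf E x+\nu.\tag{3.2}$$

*Proof.* Let $p=k^{-2}$ and let $M$ be a large integer. Draw $j$ uniformly from $[M]$ and put $t=M^{2j}$. Draw independent uniform vertices $v_1,\dots,v_t$ and independent Bernoulli variables $z_{li}$ with mean $p/t$. Define
$$G^k_y=k\sum_{l=1}^t\sum_{i=1}^n y_{v_l}(i)\,(z_{li}-p/t).$$
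All parameters other than the graph are constants, so the outcome probabilities have a common denominator of polynomial size. Splitting outcomes into equal parts gives one uniform space $\Omega$ for all $k$.

Given $j$ and the vertices, the summands are independent and centered. Their total variance is at most $t^{-1}\sum_l\|y_{v_l}\|_2^2$. This proves property 1.

For property 2, let $y_v$ be the unit vector of the label of $v$ in a satisfying labeling. Then $G^k_y=k(X-p)$, where $X$ is a non-negative integer variable with mean $p$. Since $\mathbf P[X\ge1]\le p$, there is an $x^k\in[0,1]^\Omega$ with mean $p$ that equals one whenever $X\ge1$. It satisfies $\mathbf E[x^kG^k_y]=k(p-p^2)$.

For property 3, apply Lemma 3.3 with a small $\tau$. Given $j$, call $v$ *exceptional* if $\|y_v\|_\infty\ge\tau$ or $\|y_v\|_2^2>Mt$. Call any other vertex *intermediate* if $\|y_v\|_2^2>t/M$, and *light* otherwise. Split $G^k_y=G_1+G_2+G_3$ according to these three types.

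An exceptional vertex is drawn with probability at most $M^{2M}\tau+1/M$. Since $\mathbf E G_1^2\le1$, Cauchy–Schwarz gives
$$\mathbf E|G_1|\le(M^{2M}\tau+1/M)^{1/2}.$$

The intervals $(M^{2j-1},M^{2j+1}]$ are disjoint, so a vertex is intermediate for at most one $j$. Hence $\mathbf E G_2^2\le1/M$.

Let $\sigma^2$ be the variance of $G_3$ given $j$ and the vertices. It is at most
$$S=t^{-1}\sum_{l:\ v_l\text{ light}}\|y_{v_l}\|_2^2.$$
Given $j$, the variable $S$ has mean at most $1$ and variance at most $t^{-1}(t/M)=1/M$. Therefore $\mathbf E(\sigma-1)^+\le\mathbf E(S-1)^+\le M^{-1/2}$.

We use the Wasserstein central limit theorem [8]: if independent centered summands are bounded by $\beta$ and have total variance $\sigma^2$, then replacing their sum by $\sigma g_0$ changes the expectation of a 1-Lipschitz function by $O(\beta)$. The summands of $G_3$ are bounded by $K\tau$. Also, $\mathbf E(\sigma g_0-h)^+$ is non-decreasing and 1-Lipschitz in $\sigma$. Combining the estimates,
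$$\mathbf E(G^k_y-h)^+\le\psi(h)+(M^{2M}\tau+1/M)^{1/2}+2M^{-1/2}+O(K\tau).$$
Choose $M$ and then $\tau$ so that the error is at most $\nu$. The pointwise inequality $xG\le(G-h)^++hx$ now gives (3.2). □

The rewards below have the form $f(x)=\max_{y\in Y_1}\Lambda(x,y)^2$, where $\Lambda$ is a rational bilinear form. Such an $f$ is the squared norm of the projection onto $Y$ of a linear function of $x$. It is thus a positive semidefinite quadratic form with a rational matrix computable in polynomial time.

*Proof of Theorem 3.1, part 1.* Apply Lemma 3.4 with $K=\lceil(H\ln H)^{1/4}\rceil$ and $\nu=p/2$, where $p=K^{-2}$. Put $N=|\Omega|$ and
$$f(x)=\max_{y\in Y_1}\big(\mathbf E[xG^K_y]\big)^2.$$

Each period has $N$ current states, indexed by $\Omega$, and $(1-2p)N$ default states. Default states have radius zero. A current state has the uniform base distribution and radius $\epsilon=1/(2(1-p)N)$, which equals each base probability.

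An action $a$ determines $x\in[0,1]^\Omega$ through $a_\omega=2\epsilon(1-x_\omega)$, and we let it earn $f(x)$. Adding a constant to $x$ does not change $f$, so this reward is a quadratic form in $a-b$. The action causes default with probability
$$D=\frac{\mathbf Ex-p}{1-p}\ge\mathbf Ex-p.$$
Every $x\in[0,1]^\Omega$ with mean $p$ arises from an action with $D=0$. We limit the final probability of default to $\eta$, which is feasible.

In a YES instance, using $x^K$ in every period gives
$$\rho^\star\ge Tp(1-p)^2\gtrsim\eta\sqrt{H/\ln H}.$$

Consider a NO instance. If $\mathbf Ex\le2p$, then (3.2) with $h=\sqrt{2\ln(1/p)}$ gives $\sqrt{f(x)}\le p+2ph\le3ph$. If $\mathbf Ex>2p$, then property 1 gives $f(x)\le\mathbf E[x^2]\le\mathbf Ex\le2D$. Every action therefore satisfies
$$f(x)\le18p^2\ln(1/p)+2D.$$
The expected sum of $D$ over the periods in which the loan is current is the final probability of default. A policy for which this probability is at most $2\eta$ thus has return at most
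$$18Tp^2\ln(1/p)+4\eta=O(\eta).$$
For small enough $c$, evaluating the return of the approximation distinguishes the two cases. □

For levers, the mean of $x$ cannot be pinned down in this way. We instead combine all the scales $k$. Similar harmonic weights underlie the logarithmic gap between singular values and discrepancy in [5].

*Proof of Theorem 3.1, part 2.* Apply Lemma 3.4 with $K=\lfloor\sqrt H\rfloor$ and $\nu=1/(3HK^2)$. Put $N=|\Omega|$ and
$$Z=\sum_{k=2}^Kk\le K^2\le H,\qquad L=\sum_{k=2}^K\frac1k=\tfrac12\ln H+O(1).$$
There are $ZN$ levers, arranged in $k$ copies of $\Omega$ for each $k$. Rescale their settings to $x\in[0,1]^{ZN}$, with base setting $\frac12\mathbf 1$. Let $x^k\in[0,1]^\Omega$ be the average over the $k$ copies.

In each period, lever $i$ has one default state and one current state. From any current state, these are reached with probabilities $x_i/(ZN)$ and $(1-x_i)/(ZN)$. The reward and the probability of default are
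$$f(x)=\max_{y\in Y_1}\Big(\sum_k\mathbf E[x^kG^k_y]\Big)^2,\qquad D=\frac1Z\sum_kk\,\mathbf Ex^k.$$
Again $f$ is a quadratic form in the modulation. We limit the final probability of default to $q=1-(1-L/Z)^T$. The setting $x=0$ is feasible.

In a YES instance, property 2 gives an action with $D=L/Z$ and
$$f\ge(L-\tfrac14)^2\ge(L-\tfrac12)ZD.$$
Repeating it meets the constraint with equality, so $\rho^\star\ge(L-\frac12)Zq$.

In a NO instance, use (3.2) with threshold $hk$ at scale $k$. The function $\psi$ is decreasing and $\int_0^\infty\psi=\frac14$, so
$$\sqrt{f(x)}\le\inf_{h>0}\Big(\frac1{4h}+hZD\Big)+K\nu=\sqrt{ZD}+K\nu.$$
Hence $f\le ZD+3K^2\nu$. Every policy that exceeds the constraint by at most $\eta$ has return at most
$$Z\min\{1,q+\eta\}+\eta.\tag{3.3}$$

Since $T/Z\ge\eta$, we have $q\ge1-e^{-\eta L}\ge\eta L/(1+\eta L)\ge\eta/2$. If $\eta L\ge\ln L$, then $q\ge1-1/L$. Otherwise $\eta/q\le(1+\ln L)/L$. In either case, (3.3) is at most $Zq\,(1+O(\ln L/L))$. The ratio between the YES and NO cases is therefore at least $L-O(\ln L)$.

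When $\eta=1$, the NO bounds in both parts hold for all policies, so the constraint can be deleted. □

The proofs give gaps in the optimal value as well. Taking $T=1$ and small $\eta$ shows that, unless $\mathrm P=\mathrm{NP}$, no substitute within a constant factor of the concave envelope can always be optimized in polynomial time.

*Remark 3.5.* The bound on the radius in Assumption 1 is needed for any guarantee in terms of $H$. Take $T=1$, no constraints, a uniform base distribution on $\Omega$, and radius $(1-p)/(pN)$. The actions are exactly the vectors $x/(pN)$ with $x\in[0,1]^\Omega$ and $\mathbf Ex=p$. The estimates of part 1 give a gap of order $1/(p\ln(1/p))$, and $p$ can be arbitrarily small.

## 4 CMDPs with Approximate Backups

In this section, we reduce the CMDP to a one-period problem. The immediate reward may be approximated coarsely, provided that nearly all of the continuation value is kept.

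**Definition 4.1.** For $\alpha,\delta\in(0,1)$, an *$(\alpha,\delta)$-backup* takes a state $s$ and a vector $v\ge0$. It returns $a\in\mathcal A(s)$ such that
$$r(s,a)+a^{\mathsf T}v\ \ge\ \max_{a'\in\mathcal A(s)}\ \big\{\alpha\,r(s,a')+(1-\delta)\,a'^{\mathsf T}v\big\}.$$

**Lemma 4.2.** *Let $\kappa\in(0,1]$ and $\delta=\kappa/(4T)$. Using an $(\alpha,\delta)$-backup, one can find a policy with return at least $(1-\kappa/2)\alpha\rho^\star$ that exceeds each constraint by at most $\kappa$. The time and the number of backups are polynomial in the input size, $1/\alpha$, and $1/\kappa$.*

*Proof.* Put $\beta=(1-\delta)^T\ge1-\kappa/4$. Weight the rewards by $w>0$ and add non-negative state bonuses, with expected total $u(\pi)$. Run backward induction, calling the backup on the computed continuation values divided by $w$. By induction on the period, the resulting policy $\hat\pi$ satisfies
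$$w\rho(\hat\pi)+u(\hat\pi)\ge\beta\,\big(\alpha w\rho(\pi)+u(\pi)\big)\quad\text{for all }\pi.\tag{4.1}$$

Let $\pi_0$ be the result without bonuses. Then $U=\rho(\pi_0)/(\alpha\beta)$ bounds all returns. Define
$$z(\pi)=\big(\rho(\pi)/U,\ (1-d_\pi(\mathcal Q_i))_{i}\big),\qquad z^\circ=\beta\big(\alpha\rho^\star/U,\ (1-q_i)_i\big).$$
Both lie in $[0,1]^{m+1}$. If $U=0$, all returns vanish and we omit the first coordinate. Each $1-d_\pi(\mathcal Q_i)$ is the expectation of a non-negative bonus. For any positive weight vector $\lambda$, (4.1) therefore supplies a policy with $\lambda^{\mathsf T}z(\hat\pi)\ge\lambda^{\mathsf T}z^\circ$.

Let $\xi=\alpha\beta\kappa/8$. Guess the first coordinate of $z^\circ$, rounded down to a multiple of $\xi$. For payoffs in $[-1,1]^{m+1}$, multiplicative weights has average regret at most $\xi$ after $O(\xi^{-2}\ln(m+2))$ rounds [3]. Using it to choose $\lambda$ yields a mixture of policies with $z\ge z^\circ-2\xi\mathbf 1$.

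Mix in $\pi_0$ with weight $\kappa/4$. It contributes $\alpha\beta\kappa/4=2\xi$ to the first coordinate, so the return is at least $(1-\kappa/4)\beta\alpha\rho^\star\ge(1-\kappa/2)\alpha\rho^\star$. The coordinate of constraint $i$ is at least
$$(1-\kappa/4)\beta(1-q_i)-2\xi\ge1-q_i-\kappa.$$
Try all guesses and keep the best mixture that meets the relaxed constraints. Normalizing its state-action visitation probabilities gives an equivalent Markov policy [2]. □

The backups below are randomized. Repeating a backup and keeping the best action makes its failure probability exponentially small, so a union bound covers all calls.

## 5 CMDPs with Independent Levers

In this section, we match the second lower bound, including its leading constant.

**Theorem 5.1.** *Under Assumption 2, a randomized algorithm computes a $(\frac12\ln H+O(\ln\ln H),\,\eta)$-approximation with high probability, in time polynomial in the input size and $1/\eta$.*

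We need a rounding method that preserves prescribed means and retains a share of the covariance in every direction. We threshold a Student vector with two degrees of freedom. Its coordinates have the useful property that their covariance with any threshold sign is proportional to the standard deviation of that sign.

**Lemma 5.2.** *Let $\delta>0$ be sufficiently small and put $\ell=\ln(1/\delta)$. Suppose that $|\mu_i|\le1-\delta$, $\Sigma\succeq0$, and $\Sigma_{ii}\le1-\mu_i^2$. One can efficiently sample $x\in\{-1,1\}^n$ with*
$$\mathbf Ex=\mu,\qquad\operatorname{Cov}(x)\succeq\Sigma/C_\delta,\qquad C_\delta=\frac{\ell+2\ln\ell+1}{(\sqrt2-2/\ell)^2}=\frac\ell2+O(\ln\ell).$$

*Proof.* Write $\Sigma_{ij}=\sigma_i\sigma_ju_i^{\mathsf T}u_j$ with $\sigma_i\ge0$ and unit vectors $u_i$. Let $g$ be a standard Gaussian vector and $\Gamma$ an independent exponential variable with mean one. Each $Z_i=u_i^{\mathsf T}g/\sqrt\Gamma$ has density $(2+z^2)^{-3/2}$.

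Set $x_i'=\operatorname{sign}(Z_i-\theta_i)$, where $\theta_i/\sqrt{2+\theta_i^2}=-\mu_i$. Direct integration gives
$$\mathbf Ex_i'=\mu_i,\qquad\mathbf E[x_i'Z_i]=\frac2{\sqrt{2+\theta_i^2}}=\sqrt{2(1-\mu_i^2)}.$$

Put $\tau=\delta/\ell^2$. Let $\xi=\Gamma^{-1/2}$ when $\Gamma\ge\tau$, and $\xi=0$ otherwise. Then $\mathbf E\xi^2\le\ln(1/\tau)+1$. The event $\Gamma<\tau$ contributes at most $2\sqrt\tau$ to $\mathbf E|Z_i|$. Since $1-\mu_i^2\ge\delta$,
$$m_i:=\mathbf E[x_i'\,\xi\,u_i^{\mathsf T}g]\ge\chi\sqrt{1-\mu_i^2}\ge\chi\sigma_i,\qquad\text{where }\chi=\sqrt2-2/\ell.$$
The sign $x_i'$ depends on $g$ only through $u_i^{\mathsf T}g$, so $\mathbf E[x_i'\xi g]=m_iu_i$.

Keep $x_i=x_i'$ with probability $\chi\sigma_i/m_i$, and otherwise use an independent sign with mean $\mu_i$. Now $\mathbf Ex=\mu$ and $\mathbf E[x_i\xi g]=\chi\sigma_iu_i$. The coordinates of $\xi g$ are centered and orthogonal, and each has second moment $\mathbf E\xi^2$. By Bessel's inequality, every vector $w$ satisfies
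$$\operatorname{Var}(w^{\mathsf T}x)\ge\frac{\chi^2}{\mathbf E\xi^2}\Big\|\sum_iw_i\sigma_iu_i\Big\|^2\ge\frac{w^{\mathsf T}\Sigma w}{C_\delta}.\qquad\square$$

*Proof of Theorem 5.1.* In lever coordinates, the reward is $x^{\mathsf T}Rx$ with $R\succeq0$. The continuation value is an affine function $w(x)$ that is non-negative on the cube. Solve
$$\max_{\mu,X}\ \ \langle R,X\rangle/C_\delta+(1-\delta)w(\mu)\qquad\text{s.t.}\quad X\succeq\mu\mu^{\mathsf T},\quad X_{ii}\le1.$$
Its value $\omega$ is at least $x^{\mathsf T}Rx/C_\delta+(1-\delta)w(x)$ for every $x$ in the cube.

Apply Lemma 5.2 with mean $(1-\delta)\mu$ and $\Sigma=X-\mu\mu^{\mathsf T}$. The sample satisfies
$$\mathbf E[x^{\mathsf T}Rx+w(x)]\ge(1-\delta)^2\mu^{\mathsf T}R\mu+\langle R,\Sigma\rangle/C_\delta+(1-\delta)w(\mu)+\delta w(0)\ge\omega.$$
The sampled value lies in $[0,C_\delta\omega]$, so it reaches $(1-\delta)\omega$ with probability at least $\delta/C_\delta$. Repeated sampling thus gives a $((1-\delta)/C_\delta,\,2\delta)$-backup.

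Use Lemma 4.2 with $\kappa=\eta/\ln H$ and $2\delta=\kappa/(4T)$. Then $1/\delta=8H\ln H$, and the approximation factor is
$$\frac{C_\delta}{(1-\delta)(1-\kappa/2)}=\tfrac12\ln H+O(\ln\ln H).\qquad\square$$

## 6 CMDPs with $L_\infty$ Balls

In this section, we match the first lower bound up to a constant factor.

**Theorem 6.1.** *Under Assumption 1, a randomized algorithm computes an $(O(\sqrt{H/\ln H}),\,\eta)$-approximation with high probability, in time polynomial in the input size and $1/\eta$.*

The backup looks for one of two actions. The first loses little continuation value and can be used often. The second may lose much more, but its reward is so large that rare use is enough. The next lemma provides this alternative before the probabilities are required to sum to one.

**Lemma 6.2.** *Let $W$ be a matrix, $c\ge0$ a vector, and $\gamma>0$ sufficiently small. Put*
$$P=\{y\in[0,1]^n:c^{\mathsf T}y\le1\},\qquad\omega=\max_{y\in P}\|Wy\|^2.$$
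*In randomized time polynomial in the input size and $1/\gamma$, one can find $y\in P$ and $z\in[-1,1]^n$ such that, with high probability,*
$$\|Wy\|^2\gtrsim\gamma\ln(1/\gamma)\,\omega\qquad\text{or}\qquad\|Wz\|^2\gtrsim\omega/\gamma.$$

*Proof.* Assume $\omega>0$. Maximize $\langle W^{\mathsf T}W,X\rangle$ subject to
$$X\succeq0,\qquad\operatorname{diag}X\in P,\qquad\sum_{i,j}c_ic_j|X_{ij}|\le1.$$
The value is at least $\omega$, because $yy^{\mathsf T}$ is feasible for every $y\in P$.

Let $g\sim N(0,X)$ and $\sigma_i=\sqrt{X_{ii}}$, ignoring coordinates with $\sigma_i=0$. Call $i$ *small* if $\sigma_i^2\le\gamma$ and *large* otherwise. For one of these two index sets, say $I$, the restriction $g_I$ satisfies $\mathbf E\|Wg_I\|^2\ge\omega/4$.

For a bounded function $f$, put $u_i=\sigma_if(g_i/\sigma_i)$ on $I$ and $u_i=0$ elsewhere. Gaussian regression gives $\mathbf E[ug_I^{\mathsf T}]=\mathbf E[g_0f(g_0)]\,\mathbf E[g_Ig_I^{\mathsf T}]$. Applying Cauchy–Schwarz to $\mathbf E\langle Wu,Wg_I\rangle$ yields
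$$\mathbf E\|Wu\|^2\ge\big(\mathbf E[g_0f(g_0)]\big)^2\,\omega/4.\tag{6.1}$$

If $I$ is the small set, take $f=\operatorname{sign}$. Then $u/\sqrt\gamma$ lies in $[-1,1]^n$, so the maximum of $\|Wz\|^2$ over this cube is at least $\omega/(2\pi\gamma)$. Nesterov's algorithm [12] finds a $z$ within a constant factor of that maximum.

If $I$ is the large set, let $f$ be the indicator of $(h,\infty)$, where $\mathbf P[g_0>h]=\sqrt\gamma$. Then $u\in[0,1]^n$ and $h^2\gtrsim\ln(1/\gamma)$. Since $\mathbf E[g_0f(g_0)]\ge h\sqrt\gamma$, (6.1) gives
$$\mathbf E\|Wu\|^2\ge A:=\gamma h^2\omega/4.$$
Also $\mathbf Eu_i=\sigma_i\sqrt\gamma\le\sigma_i^2$ on $I$, so $\mathbf E\,c^{\mathsf T}u\le1$.

For standard normal variables with correlation $\varrho$, the Hermite expansion bounds the covariance of their images under $f$ by $|\varrho|\operatorname{Var}f(g_0)$. Hence $\operatorname{Cov}(u_i,u_j)\le|X_{ij}|$, and the last constraint on $X$ gives $\operatorname{Var}(c^{\mathsf T}u)\le1$.

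Put $\lambda=\max\{1,c^{\mathsf T}u\}$ and $y=u/\lambda\in P$. Since $\mathbf E\lambda^2\le3$, outcomes with $\|Wy\|^2<A/6$ contribute at most $A/2$ to $\mathbf E\|Wu\|^2$. On the other hand, $u_i\le\sigma_i^2/\sqrt\gamma$ implies $\lambda\le\gamma^{-1/2}$, so $\|Wu\|^2\le\omega/\gamma$ always. It follows that $\|Wy\|^2\ge A/6$ with probability at least $\gamma^2h^2/8$. Repeated sampling finds such a $y$. □

*Proof of Theorem 6.1.* We construct an $(\alpha,\delta)$-backup with $\alpha\gtrsim\sqrt{\delta\ln(1/\delta)}$. Lemma 4.2 with $\kappa=\eta$ and $\delta=1/(4H)$ then proves the theorem.

*Coordinates.* The actions are $b+\epsilon x$ for
$$x\in\mathcal X=\{x\in[-1,1]^n:\mathbf 1^{\mathsf T}x=0\}.$$
Write the reward as $\|Fx\|^2$. Composing $F$ with the centering map, we may assume $F\mathbf 1=0$. We may also assume that $n$ is even, because $(x',x'')\mapsto(x'+x'')/2$ maps the corresponding set in dimension $2n$ onto $\mathcal X$.

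The continuation value $w(x)=w(0)+\sum_iv_ix_i$ is non-negative on $\mathcal X$. It is maximized by the vector $x^0$ that equals $1$ on a set $I_+$ of $n/2$ largest coefficients and $-1$ on the complement $I_-$. Put $S=\operatorname{diag}(x^0)$ and write $x=x^0-2Sy$ with $y\in[0,1]^n$. Then $x\in\mathcal X$ exactly when $y$ is *balanced*, meaning that it has the same sum on $I_+$ and $I_-$.

Let $\bar v$ be a median of the coefficients and put $c_i=2|v_i-\bar v|$. For balanced $y$, the *loss* $w(x^0)-w(x)$ equals $c^{\mathsf T}y$. Taking $y=\mathbf 1$ shows that $c^{\mathsf T}\mathbf 1\le w(x^0)$.

*A sufficient condition.* Let $x^\star$ attain the maximum in Definition 4.1, with reward $r^\star$ and coordinates $y^\star$. Put $\theta=\max\{c^{\mathsf T}y^\star,\ \delta c^{\mathsf T}\mathbf 1\}$. Then $w(x^0)-\theta\ge(1-\delta)w(x^\star)$. It suffices to find $x\in\mathcal X$ such that, for some $\lambda\ge1$,
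$$w(x^0)-w(x)\le\lambda\theta\qquad\text{and}\qquad\|Fx\|^2\ge\lambda\alpha r^\star.\tag{6.2}$$
Indeed, choosing $x$ with probability $1/\lambda$ and $x^0$ otherwise has expected value at least $\alpha r^\star+w(x^0)-\theta$. The better of these two points is a valid backup.

*Guesses.* Let $m^\star$ be the sum of $y^\star$ on either half. Guess $\hat\theta\in[\theta,2\theta]$ and $\hat m$ with
$$\hat m\le\max\{m^\star,\delta n/2\}\le2\hat m.$$
Dyadic grids give $O(\ln(1/\delta))$ choices for each. We try all pairs and keep the best action found.

Let $u^+,u^-\in[0,1]^n$ minimize $c^{\mathsf T}u$ among vectors of sum $\hat m$ supported on $I_+$ and $I_-$, respectively. Comparison with a scaled-down copy of $y^\star$ or $\delta\mathbf 1$ shows that $c^{\mathsf T}(u^++u^-)\le\theta$.

Let $\mathcal U$ be the span of $Fx^0$, $FSu^+$, and $FSu^-$. Let $\Pi$ be the orthogonal projection onto $\mathcal U^\perp$, and put $W=2\Pi FS$. Then
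$$\Pi F(x^0-2Sy)=-Wy,\qquad Wu^+=Wu^-=0.$$

*Case 1: $\|Wy^\star\|^2<r^\star/2$.* The component of $Fx^\star$ in $\mathcal U$ has squared norm at least $r^\star/2$. Any orthonormal basis of $\mathcal U$ thus contains a vector $e$ with $(e^{\mathsf T}Fx^\star)^2\ge r^\star/6$. For each basis vector, maximize $\pm e^{\mathsf T}Fx$ over the points of $\mathcal X$ with loss at most $\hat\theta$. One of these linear programs gives reward at least $r^\star/6$, so (6.2) holds with $\lambda=2$.

*Case 2: $\|Wy^\star\|^2\ge r^\star/2$.* Apply Lemma 6.2 with $\gamma=\sqrt{\delta/\ln(1/\delta)}$ and the cost vector
$$\frac{c}{2\hat\theta}+\frac{\mathbf 1}{8\hat m},$$
omitting the first term if $c=0$. The vector $y^\star$ is feasible, so $\omega\ge r^\star/2$.

Suppose that the lemma's first alternative holds. Its vector $y$ has $c^{\mathsf T}y\le4\theta$ and $\mathbf 1^{\mathsf T}y\le8\hat m$. Balance it by adding $tu^+$ or $tu^-$ with $t\in[0,8]$, and divide by $9$. The result is balanced, lies in $[0,1]^n$, and has loss at most $2\theta$. Since $Wu^\pm=0$, its reward is at least
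$$\|Wy\|^2/81\gtrsim\gamma\ln(1/\gamma)\,r^\star\gtrsim\sqrt{\delta\ln(1/\delta)}\;r^\star.$$
Thus (6.2) holds with $\lambda=2$.

Suppose that the second alternative holds. Subtract from $Sz$ the mean of its coordinates and divide by $2$. This gives $x\in\mathcal X$ with loss at most $c^{\mathsf T}\mathbf 1\le\theta/\delta$. Its reward is
$$\|FSz\|^2/4\ge\|Wz\|^2/16\gtrsim r^\star/\gamma=\delta^{-1}\sqrt{\delta\ln(1/\delta)}\;r^\star.$$
Thus (6.2) holds with $\lambda=1/\delta$. □

## 7 Conclusion

We determined how closely polynomial-time methods can approach the concave envelope solution for positive semidefinite quadratic rewards. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best factor for large $H=T/\eta$ is $\Theta(\sqrt{H/\ln H})$ for the balls of Assumption 1 and $(\frac12+o(1))\ln H$ for independent levers. To this precision, a longer horizon and a tighter tolerance have the same effect.

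Several questions remain. Our hard instances have many states and general matrices $R_s$, so the lower bounds do not cover the case $R_s=I$ tested in [11]. We have not identified the leading constant for balls. With exact constraints, our results exclude every constant factor but do not determine how the best factor grows with the number of states.
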